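# Where does a random walk on Grassmannians end? Sharp rank thresholds for convergence of the iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random-subspace walk of Gupta, Miller, Ravikumar and Venkatesan minimizes a loss on random $k$-dimensional subspaces through the current iterate. Its loss values tend to the global minimum. We ask whether the iterates themselves converge, and find that the answer is governed by the rank of the Hessian at the minimizers. For real-analytic losses in general position, rank $k+2$ guarantees a trajectory of finite expected length. This is sharp: on an explicit polynomial of rank $k+1$, the exact walk almost surely jumps between two isolated minimizers forever. For convex $C^2$ losses rank $k+1$ suffices, with no Łojasiewicz inequality, and this is sharp once the subproblems may be solved approximately.

## 1 Introduction

### 1.1 Motivation: from loss values to iterates

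The algorithm of [GMRV26] draws $T$ random linear $k$-planes through the current point, minimizes a loss $\ell$ on each with a black box, and moves to the best point found. Its analysis concerns the numbers $\ell(x_n)$. What the algorithm returns, however, is a point, and a loss may have many global minimizers.

For local descent methods there is a classical guarantee: on an analytic loss, bounded trajectories have finite length. But the walk is designed to be non-local, and any step may carry it to a distant minimizer. This leads to our question: *when does the random-subspace walk commit to a single minimizer?*

### 1.2 Long chords and distant wells

The following informal count suggests the answer. Suppose the Hessian has rank $r$ at the minimizers.

A random plane comes within angle $\lambda$ of the flat directions with probability about $\lambda^{r-k+1}$. It can then produce a step of size $|\nabla\ell|/\lambda^2$. The mean of such steps is finite for $r\ge k+2$ and diverges logarithmically for $r=k+1$.

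In addition, at loss level $t$ a plane meets a distant well with probability up to $t^{(r-k)/2}$. Near a degenerate minimizer the levels can decay slowly enough for $\sum t_n^{1/2}$ to diverge.

### 1.3 Two thresholds

We prove the following for all $k\ge2$ and $d\ge k+2$, under a transversality condition that accounts for the special role of the origin.

| Loss | Finite expected length | Non-convergence |
|---|---|---|
| real-analytic | rank $\ge k+2$ (Theorem 4) | rank $k+1$, polynomial loss, exact black box (Theorem 5) |
| convex, $C^2$ | rank $\ge k+1$ (Theorem 6) | rank $k$, smooth loss, black box arbitrarily close to exact (Theorem 7) |

The positive results hold for exact and approximate black boxes and for every $T$. For convex losses with an exactly minimizing black box, we prove sufficiency only.

### 1.4 Organization of this paper

Section 2 reviews earlier work, and Section 3 collects the geometric tools. Sections 4 and 5 treat analytic and convex losses. Section 6 discusses what remains open.

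## 2 Related Work

**Random search.** Convergence of loss values for global random search goes back at least to [SW81]. It is quantified for random subspaces in [CMO23, GMRV26], and for random line search on convex functions in [SMG13]. We know of no earlier rank criterion for convergence of the points.

**Analytic losses.** The gradient inequality of [Ło65] gives finite length for descent methods in [AMA05, ABS13], and we use their potential $\ell^{1-q}$. Those theorems assume conditions tying each step to the gradient, which global minimization on a plane does not satisfy. Theorem 4 finds when such a condition holds on average. Theorem 5 shows that the conclusion itself can fail otherwise.

**Convex losses.** Gradient curves of convex functions have finite length by a mean-width argument [MP91, DDDL15]; see [DDD18, GBR21] for extensions. Our Lemma 3 is a tool in that tradition, in the averaged form needed for heavy-tailed steps. Deterministic exact minimization can fail to converge, for coordinate directions [Pow73] and even on smooth convex functions [BP22]. Those examples are tailored to a prescribed sequence of directions, whereas ours must withstand rotation-invariant sampling.

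## 3 Mathematical ingredients

**The walk.** Fix $k\ge2$, $d\ge k+2$ and $T\ge1$, and put $m=d-k$. The loss $\ell:\mathbb R^d\to\mathbb R$ is coercive, normalized so that $\min\ell=0$, and $Z$ is its zero set. Write $\phi(\eta)=\min_\eta\ell$, and let $\mathcal G_{k,d,x}$ be the set of linear $k$-planes containing $x$.

Given $x_n$, draw $\eta^{(1)},\dots,\eta^{(T)}$ independently and uniformly from $\mathcal G_{k,d,x_n}$. A *$\beta$-accurate* black box, where $0<\beta\le1$, returns a point $x_{n+1}$ on one of these planes with
$$\ell(x_n)-\ell(x_{n+1})\ \ge\ \beta\Big(\ell(x_n)-\min_i\phi(\eta^{(i)})\Big).\tag{3.1}$$
Its choice may depend measurably on the past. The *exact* case $\beta=1$, started at $x_0=0$, is Algorithm 1 of [GMRV26] without its stopping rule.

**Rank and transversality.** The *rank* of a $C^2$ loss is $\min_{z\in Z}\operatorname{rank}\nabla^2\ell(z)$. Every sampled plane contains the line $\mathbb Rx_n$, so this direction is not random and needs its own hypothesis. We call $\ell$ *transverse* if

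- $\langle\nabla^2\ell(z)z,z\rangle>0$ for all $z\in Z$, and
- no line through $0$ contains two points of $Z$.

For convex losses the first condition implies the second.

**Conventions.** When discussing one step $x\to x'$, we condition on the past and write
$$t=\ell(x),\qquad t'=\ell(x'),\qquad g=\nabla\ell(x),\qquad \Delta=x'-x .$$
The walk stays in the compact set $\{\ell\le\ell(x_0)\}$. Positive constants $c,C$ may change from line to line, but never depend on the current iterate.

### 3.1 Which sets a random plane meets

**Lemma 1.** *Let $x\ne0$, and let $\eta$ be uniform in $\mathcal G_{k,d,x}$.*

*(a) Let $\Sigma$ be a set of unit vectors at distance at least $c$ from $\mathbb Rx$. If $N$ balls of radius $\lambda$ cover $\Sigma$, then $\eta$ meets $\Sigma$ with probability at most $CN\lambda^m$. In particular, if $\Sigma$ lies within $\lambda$ of a subspace of codimension $r\ge k$, the probability is at most $C\lambda^{r-k+1}$.*

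*(b) Suppose the Gram matrix of $x/|x|,z,f_1,\dots,f_m$ is within $1/2$ of the identity in operator norm. Then almost surely $\eta$ contains a unique vector $z+\sum\zeta_if_i$, and $\zeta$ has density at least $c$ on $\{|\zeta|\le3\}$.*

*(c) If $S$ is linear, $Sx=x$ and $\|S-I\|\le1/2$, then the law of $S\eta$ is at most $C$ times the law of $\eta$.*

**Proof.** (a) For a fixed $v\in\Sigma$, the distance from $v$ to $\eta$ is $\operatorname{dist}(v,\mathbb Rx)$ times the norm of $m$ coordinates of a uniform point of $S^{d-2}$. It is at most $2\lambda$ with probability at most $C\lambda^m$. Take a union bound. In the special case, $N\le C\lambda^{-(d-r-1)}$ for $\lambda<1$.

(b) Write $\eta=\ker\Gamma$, where $\Gamma$ is a standard Gaussian $m\times d$ matrix composed with the projection onto $x^\perp$. Let $F$ have columns $\Gamma f_i$, so that $\zeta=-F^{-1}\Gamma z$. The pair $(F,\Gamma z)$ has a density bounded below on bounded sets. Restrict to the event $\|F-I\|\le1/2$.

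(c) Write $\eta=\operatorname{span}(x,\theta_1,\dots,\theta_{k-1})$ with independent uniform unit vectors $\theta_i$. Each $S\theta_i/|S\theta_i|$ has bounded density. ∎

**Lemma 2.** *Let $\ell$ be $C^2$.*

*(a) For each $t_*>0$, the first time at which $\ell(x_n)\le t_*$ has finite mean. In particular $\ell(x_n)\to0$ almost surely.*

*(b) $\mathbb E(t-t')\ge c|g|^2$.*

*(c) If $\ell$ is transverse, there are $\rho_0,t_*>0$ and $C_0\ge1$ with the following property. If $\ell(x+v)\le\ell(x)\le t_*$ and $C_0|g|<|v|\le\rho_0$, then $\operatorname{dist}(v,\mathbb Rx)\ge c|v|$.*

**Proof.** Each plane contains a uniform unit vector $\theta$. The line $\mathbb R\theta$ meets $\{\ell<t_*/2\}$ with a fixed positive probability. When this happens and $t>t_*$, the loss drops by at least $\beta t_*/2$, which proves (a).

For (b), compare with the point $x-c\langle g,\theta\rangle\theta$ and use $\mathbb E\langle g,\theta\rangle^2=|g|^2/d$.

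For (c), compactness of $Z$ shows that the second derivative of $\ell$ on $B(x,\rho_0)$ is at least $2c$ in all directions close to $\pm x$. In such directions $\ell(x+v)\ge t-|g||v|+c|v|^2$, which exceeds $t$ once $|v|>|g|/c$. ∎

### 3.2 How fast a convex hull can shrink

The next lemma is used only in Section 5.

**Lemma 3.** *For each $\epsilon\in(0,1)$ there is $C=C(d,\epsilon)$ such that all $y_0,\dots,y_N\in\mathbb R^d$ satisfy*
$$\sum_{n<N}\operatorname{dist}\big(y_n,\operatorname{conv}\{y_{n+1},\dots,y_N\}\big)\le\epsilon\sum_{n<N}|y_{n+1}-y_n|+C\operatorname{diam}\{y_0,\dots,y_N\}.$$

**How to read Lemma 3.** A long path in a bounded set spends almost none of its length leaving the hull of its future behind. The inequality is linear in both sums, so we may take expectations in it.

**Proof.** Let $\gamma:[0,L]\to\mathbb R^d$ traverse the polygon from $y_N$ back to $y_0$ at unit speed. Put $h_s(\theta)=\max_{u\le s}\langle\theta,\gamma(u)\rangle$. For $I=[a,b]$ define
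$$H(I)=\max_{|\theta|=1}\big(h_b(\theta)-h_a(\theta)\big),\qquad \mathcal N(I)=\{\theta:|\theta|=1,\ h_b(\theta)>h_a(\theta)\}.$$
Both increase with $I$. Moreover $H$ is subadditive, $H(I)\le|I|$, and $H([0,L])$ is at most the diameter. Each distance in the lemma is at most $H$ of the parameter interval of the corresponding edge.

Fix one generation of dyadic subintervals of $[0,L]$ and call them *leaves*. Let $\Lambda(J)$ be the sum of $H$ over the leaves in $J$. The left side of the lemma is at most $\Lambda([0,L])$ plus $2N$ times the leaf length. It therefore suffices to prove the case $r=d$ of the following claim, whose constants do not depend on the generation.

*Claim. For $0\le r\le d$ and $\epsilon\in(0,1)$ there are $\xi>0$ and $C\ge1$ such that*
$$\Lambda(J)\le\epsilon|J|+CH(J)$$
*for each dyadic union of leaves $J$ with $\mathcal N(J)$ within $\xi$ of an $r$-dimensional subspace $V$.*

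For $r=0$ take $\xi=1/2$, which forces $\mathcal N(J)=\emptyset$. For $r\ge1$, let $\xi',C'$ be the constants for $r-1$ and $\epsilon/3$. Call $I$ *thin* if $\mathcal N(I)$ lies within $\xi'$ of an $(r-1)$-dimensional subspace.

Partition $J$ into maximal dyadic intervals that are thin or are leaves. If the partition is $\{J\}$, we are done. Otherwise each member $I$ has a parent $\hat I\subset J$ that is not thin. Put $\kappa=\epsilon/(3C')$, and let $\mathcal P$ consist of the members with $H(I)\ge\kappa|I|$. By induction,
$$\Lambda(J)\le\tfrac23\epsilon|J|+C'\sum_{I\in\mathcal P}H(I).\tag{3.2}$$

For $I=[a,b]\in\mathcal P$, choose $\nu\in\mathcal N(I)$ and $s_I\in I$ such that the function
$$F_I(\theta)=\langle\theta,\gamma(s_I)\rangle-h_a(\theta)$$
takes the value $H(I)$ at $\nu$. Also choose $\theta_1,\dots,\theta_r\in\mathcal N(\hat I)$, each at distance more than $\xi'$ from the span of its predecessors.

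The maximum of $\langle\theta_i,\gamma\rangle$ up to the end of $\hat I$ is attained in $\hat I$, so $F_I(\theta_i)\ge-2|I|$. Since $F_I$ is superadditive and positively homogeneous,
$$F_I\ge H(I)/2\quad\text{on}\quad Q_I=\nu+\sum_i[0,\kappa/(4r)]\,\theta_i .$$

The parallelotope $Q_I$ lies in the ball of radius $2$ and within $2\xi$ of $V$. Its $r$-volume is at least $(\kappa\xi'/4r)^r$. For small $\xi$, its projection to $V$ therefore fills a proportion at least $p>0$ of the ball of radius $2$ in $V$, with $p$ independent of $\xi$.

By averaging, some point of $V$ lies in the projections of $Q_{I_1},\dots,Q_{I_l}$, where $\sum_iH(I_i)\ge p\sum_{\mathcal P}H(I)$. List these intervals from left to right, and pick $\nu_i\in Q_{I_i}$ above that point. Then $|\nu_i-\nu_1|\le4\xi$, and for $i\ge2$,
$$\langle\nu_i,\gamma(s_{I_i})-\gamma(s_{I_{i-1}})\rangle\ge F_{I_i}(\nu_i)\ge H(I_i)/2 .$$
Replace $\nu_i$ by $\nu_1$, sum, and add $F_{I_1}(\nu_1)\ge H(I_1)/2$. This gives
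$$2H(J)\ge\tfrac12\sum_iH(I_i)-4\xi|J|.$$
Hence $\sum_{\mathcal P}H(I)\le(4H(J)+8\xi|J|)/p$. The claim follows from (3.2) once $8C'\xi/p\le\epsilon/3$. ∎

## 4 Analytic losses: guarantee and example

### 4.1 Analysis of one step

Let $\ell$ be real-analytic and transverse, of rank at least $k+2$. We show that for small $t$,
$$\mathbb E|\Delta|\le C\big(|g|+t\log(1/t)\big).\tag{4.1}$$
We will use only that $x'$ lies on a sampled plane and that $t'\le t$. Assume $t>0$. At $t=0$, the covering bounds below hold with arbitrarily small radii and give $\Delta=0$ almost surely.

**The available decrease.** Nonnegativity of $\ell$ implies
$$t-\min_{B(x,\rho)}\ell\le C\bar\tau(\rho),\qquad\text{where}\quad \bar\tau(\rho)=\min\big(t,\ |g|\rho+\sqrt t\,\rho^2\big).\tag{4.2}$$
To see this, expand in a unit direction $\theta$:
$$\ell(x+s\theta)=t+\langle g,\theta\rangle s+s^2(a+bs)+O(s^4).$$
Put $s_0=t^{1/4}$. Nonnegativity at $s=\pm s_0$ gives $a+bs\ge-C\sqrt t-|g|/s_0$ at both points, and hence between them. So the decrease is at most $2|g||s|+C\sqrt t\,s^2$ for $|s|\le s_0$. For larger $|s|$ it is at most $t\le\sqrt t\,s^2$.

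**Valleys.** At each $z\in Z$, choose a subspace $V$ of dimension $k+2$ on which the Hessian is positive definite. Use coordinates $(u,w)\in V^\perp\times V$. On a product neighborhood of $z$, the loss is strongly convex in $w$ and is minimized at $w=\Phi(u)$, where $\Phi$ is smooth. There,
$$|w-\Phi(u)|\le C|\nabla\ell(u,w)|,\qquad |w-\Phi(u)|^2\le C\big(\ell(u,w)-\ell(u,\Phi(u))\big).\tag{4.3}$$
Cover $Z$ by finitely many such neighborhoods. Shrink $\rho_0$, and then $t_*$, so that $B(x,\rho_0)$ lies in one of them whenever $t\le t_*$.

**Short steps.** Let $\rho=2^{-i}\rho_0\ge2C_0|g|$, and put $\lambda=\sqrt{\bar\tau(\rho)}/\rho$. We claim that
$$\mathbb P(\rho/2<|\Delta|\le\rho)\le C(\lambda^3+\rho\lambda^2).\tag{4.4}$$
We may assume that $\lambda$ is small. Let $y=(u,w)\in B(x,\rho)$ satisfy $\ell(y)\le t$. The first inequality in (4.3), applied at $x$, places $(u,\Phi(u))$ within $C\rho$ of $x$. The second inequality and (4.2) then give $|w-\Phi(u)|\le C\lambda\rho$. This includes the case $y=x=(u_x,w_x)$.

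If also $|y-x|>\rho/2$, then $u=u_x+s\omega$ with $0<s\le\rho$ and $|\omega|=1$. The direction of $y-x$ is within $C\lambda$ of the direction of
$$\Big(\omega,\ \frac{\Phi(u_x+s\omega)-\Phi(u_x)}s\Big),$$
which is a Lipschitz function of $(s,\omega)$. Since $\dim V^\perp=m-2$, these directions are covered by $C(1+\rho/\lambda)\lambda^{-(m-3)}$ balls of radius $\lambda$. (There are no such directions if $m=2$.) Lemmas 2(c) and 1(a) now give (4.4).

Multiply (4.4) by $\rho$ and sum over the scales. Using $\bar\tau\le|g|\rho+\min(t,\sqrt t\rho^2)$, we obtain
$$\sum_\rho\Big(\frac{\bar\tau^{3/2}}{\rho^2}+\bar\tau\Big)\le C\sum_\rho\Big(\frac{|g|^{3/2}}{\sqrt\rho}+|g|\rho+\min\Big(\frac{t^{3/2}}{\rho^2},t^{3/4}\rho\Big)+\min(t,\sqrt t\rho^2)\Big).$$
The four sums are $O(|g|)$, $O(|g|)$, $O(t)$ and $O(t\log(1/t))$. Steps below all these scales have length at most $2C_0|g|$.

**Long steps.** By transversality and compactness, for small $t_*$ every $y$ with $\ell(y)\le t$ and $|y-x|>\rho_0$ is at distance at least $c$ from $\mathbb Rx$. By (4.3), the set $\{\ell\le t\}$ is covered by $Ct^{-(m-2)/2}$ balls of radius $\sqrt t$. Applying Lemma 1(a) to the vectors $y/|y|$ gives $\mathbb P(|\Delta|>\rho_0)\le Ct$. Steps are bounded, so (4.1) follows.

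**Summation.** Łojasiewicz's inequality [Ło65], with compactness of $Z$, provides $q\in(0,1)$ such that $|g|\ge ct^q$ whenever $t$ is small. So (4.1) becomes $\mathbb E|\Delta|\le C|g|$. By concavity and Lemma 2(b),
$$\mathbb E\big(t^{1-q}-t'^{\,1-q}\big)\ge(1-q)t^{-q}\,\mathbb E(t-t')\ge c|g|\ge c\,\mathbb E|\Delta|.$$
This telescopes from the first time that $t\le t_*$. The earlier steps have finite expected total length by Lemma 2(a). We have proved:

**Theorem 4.** *Let $\ell$ be real-analytic, coercive and transverse, of rank at least $k+2$. For every $x_0$, every $T$ and every $\beta$-accurate black box,*
$$\mathbb E\sum_n|x_{n+1}-x_n|<\infty .$$
*In particular, $x_n$ converges almost surely to a global minimizer.*

### 4.2 A polynomial on which the walk never settles

Put $j=d-k-1$ and $p=4d$. For $(w,y)\in\mathbb R^{k+1}\times\mathbb R^j$, define
$$\ell(w,y)=|w-e_1|^2\,|w-e_2|^2+|y|^{2p}.\tag{4.5}$$
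The minimizers are $z_1=(e_1,0)$ and $z_2=(e_2,0)$. This loss is coercive and transverse, and has rank $k+1$.

**Theorem 5.** *For the loss (4.5), every $T$, and $x_0=0$, the exact walk almost surely has both $z_1$ and $z_2$ as limit points.*

**Proof.** Fix small disjoint balls $U_i$ about $z_i$ on which $\ell$ is convex, and strongly convex in $w$. Take $t_*$ so small that $\{\ell\le t_*\}\subset U_1\cup U_2$.

We show that from every $x\in U_1\setminus\mathbb Rz_1$ with $\ell(x)\le t_*$, the walk visits $U_2$ with probability at least some fixed $p_0>0$. We will choose a small $\epsilon$ first and then shrink $t_*$. The constants $c,C$ depend on neither choice.

For a plane $\eta$ through a point of $U_1$, let
$$\kappa(\eta)=\sup\{|v|/|v_w|:0\ne v\in\eta\},$$
where $v_w$ is the $w$-component of $v$. Lemma 1(a), with $r=k+1$, gives
$$\mathbb P(\kappa\ge u)\le Cu^{-2}.\tag{4.6}$$
If $x'\in U_1$ minimizes $\ell$ on $\eta$, and $x^*\in\eta\cap U_1$, then strong convexity in $w$ gives
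$$|x'-x^*|\le C\kappa(\eta)\sqrt{\ell(x^*)-\ell(x')}.\tag{4.7}$$

*Step 1: reaching the valley floor.* Rescale $x$ to $\bar x=(e_1+\omega,\bar y)$ with $\omega\perp e_1$. Suppose first that $\omega\ne0$. Choose a unit vector $f\in\mathbb R^{k+1}$ orthogonal to $e_1$ and $\omega$. Apply Lemma 1(b) with $z=\omega/|\omega|$, with $f_1=f$, and with the standard basis of $\mathbb R^j$ as the other $f_i$.

With probability at least $c\epsilon$, the plane contains $(z+\zeta_1f,\zeta')$, where
$$|\zeta_1|\le\epsilon,\qquad 1\le|\zeta'|\le2,\qquad\langle\zeta',\bar y\rangle\le0 .$$
It then contains
$$x^*=(w^*,y^*)=\big(e_1-|\omega|\zeta_1f,\ \bar y-|\omega|\zeta'\big),$$
and $|y^*|\ge|\omega|$. If $\omega=0$, take $x^*=\bar x$. In both cases $y^*\ne0$ and $|w^*-e_1|\le\epsilon|y^*|$. For small $t_*$ we thus have $x^*\in U_1$ and $\sqrt{\ell(x^*)}\le C\epsilon|y^*|$.

If $\kappa\le c/\epsilon$ with $c$ small enough, (4.7) gives $|x'-x^*|\le|y^*|/2$. By (4.6), this condition on $\kappa$ fails with probability at most $C\epsilon^2$. So with probability at least $(c\epsilon)^T$, all $T$ planes have both properties. The next iterate then lies in $U_2$, or else satisfies
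$$s:=|y|>0,\qquad\sqrt{\ell(w,y)}\le C\epsilon s.\tag{4.8}$$

*Step 2: a jump comes before the walk can slide.* Restart the clock at a point of $U_1$ satisfying (4.8). Write $x_n=(w_n,y_n)$ and $t_n=\ell(x_n)$. Let $\sigma$ be the first $n$ with $x_n\in U_2$ or $|y_n-y_0|\ge s/2$, and let $N=\lceil s^{-5d}\rceil$. Note that $s\to0$ as $t_*\to0$.

Apply Lemma 1(b) with $z=z_2$, with $f_1=e_3$, and with the basis of $\mathbb R^j$. At each time $n<\sigma$, with probability at least $cs^{p+j}$, the first plane contains a point $(e_2+\zeta_1e_3,\zeta')$ with $|\zeta_1|\le cs^p$ and $|\zeta'|\le s/4$. That point has loss less than $(s/2)^{2p}$. This forces $|y_{n+1}|<s/2$, and hence $\sigma=n+1$. Since $p+j<5d$, for small $s$ we get
$$\mathbb P(\sigma>N)\le(1-cs^{p+j})^N\le1/4.\tag{4.9}$$

Next we bound the motion inside $U_1$. For $n<\sigma$,
$$|\nabla\ell(x_n)|^2\ge c|w_n-e_1|^2\ge c\big(t_n-(2s)^{2p}\big).$$
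Lemma 2(b) and induction give
$$\mathbb E[t_n;\sigma>n]\le(1-c)^nt_0+(2s)^{2p}.\tag{4.10}$$

Let $L$ be the total length of the steps $n<\min(\sigma,N)$ that end in $U_1$. Let $\kappa_n$ be the largest $\kappa$ among the planes drawn at step $n$, and set $\kappa_n=0$ for $n\ge\sigma$. Split time into blocks $b-1\le n<2b-1$, for $b=1,2,4,\dots\le N$. By (4.7) and Cauchy–Schwarz, one block contributes at most
$$C\sqrt{t_{b-1}}\,\Big(\sum_n\kappa_n^2\Big)^{1/2}\le C\sqrt{t_{b-1}}\,\Big(\sum_n\kappa_n^{3/2}\Big)^{2/3}.$$
The last factor vanishes unless $\sigma>b-1$. By (4.6), its mean given the past at time $b-1$ is at most $Cb^{2/3}$. Summing over blocks with (4.10) and (4.8),
$$\mathbb EL\le C\big(\sqrt{t_0}+N^{2/3}s^p\big)\le C(\epsilon s+s^2).$$

If $\sigma\le N$ and $x_\sigma\in U_1$, then $L\ge s/2$. For small $\epsilon$ and $t_*$, this has probability at most $1/4$. Together with (4.9), it follows that $x_\sigma\in U_2$ with probability at least $1/2$. So we may take $p_0=(c\epsilon)^T/2$.

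*Step 3: conclusion.* By induction on $n$, almost surely no sampled plane contains $z_1$ or $z_2$. So no nonzero iterate lies on $\mathbb Rz_1$ or $\mathbb Rz_2$. Also $\ell(x_n)\to0$.

Consider the event that the walk stays in $U_1$ from a given time on. On this event, its conditional probability given the past is eventually at most $1-p_0$. By Lévy's zero–one law, the event is null. The same holds for $U_2$ by symmetry, so both balls are visited infinitely often. ∎

**Remarks:**

1. The loss (4.5) has two isolated minimizers and no other local minima. It satisfies the Łojasiewicz inequality, and all its gradient curves converge. The failure comes from the global subproblems.
2. Larger subspaces can destroy convergence. For $k\ge3$, Theorem 4 shows that the walk on $(k-1)$-planes converges for this same loss.
3. The example complements the blind-spot discussion in [GMRV26]. The volume of the other well tends to zero with the loss level, yet the walk keeps finding it.

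## 5 Convex losses: guarantee and example

### 5.1 Analysis of one step

Let $\ell$ be convex, $C^2$ and transverse, of rank at least $k+1$. The mean step can now be much larger than $|g|$, so we compare it instead with
$$D=\operatorname{dist}\big(x,\{\ell\le t'\}\big).$$
We show that for small $t$,
$$\mathbb E|\Delta|\le C\,\mathbb ED.\tag{5.1}$$

For $C_0|g|<\rho\le\rho_0$, define
$$\tau(\rho)=t-\min_{B(x,\rho)}\ell,\qquad\pi(\rho)=\mathbb P\big(\exists v\in\eta:\ |v|=\rho,\ \ell(x+v)\le t\big).$$
We use the same formula for $\tau$ at smaller radii. Convexity gives $\mathbb P(|\Delta|\ge\rho)\le T\pi(\rho)$. By Lemma 2(c), the vectors $v$ counted by $\pi$ satisfy $\operatorname{dist}(v,\mathbb Rx)\ge c\rho$.

**Long chords are rare.** For small $\rho_0$ and $t$, the loss is uniformly strongly convex on $B(x,\rho_0)$ along some subspace $V$ of dimension $k+1$. The convex set
$$A=\{v:|v|\le\rho,\ \ell(x+v)\le t\}$$
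contains $0$, and $\ell(x+\cdot)$ varies on it by at most $\tau(\rho)$. So segments in $A$ parallel to $V$ have length at most $C\sqrt{\tau(\rho)}$.

By John's theorem [Joh48], $A$ lies between an ellipsoid, possibly degenerate, and its $d$-fold dilate about its center. The axes longer than $C\sqrt{\tau(\rho)}$ span a subspace that meets $V$ only in $0$. Thus $A$ lies within $C\sqrt{\tau(\rho)}$ of a subspace of codimension $k+1$. Lemma 1(a) gives
$$\pi(\rho)\le C\tau(\rho)/\rho^2.\tag{5.2}$$

**Long chords come with progress.** We claim that for some constant $c_1>0$,
$$\mathbb P\big(t-\phi(\eta)\ge c_1\tau(\rho)\big)\ge c\,\pi(\rho).\tag{5.3}$$
Choose $z$ with $|z|\le\rho$ and $\ell(x+z)=t-\tau(\rho)$. Among the vectors of an orthonormal basis of $x^\perp$ and their negatives, one vector $\xi$ has the following property. With probability at least $\pi(\rho)/(2d)$, the plane contains some $v\in A$ with $\langle v,\xi\rangle\ge c\rho$.

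Define $Su=u+\langle u,\xi\rangle z/(2\rho)$. For such a $v$, put $a=\langle v,\xi\rangle/(2\rho)\in[c/2,1/2]$. The plane $S\eta$ contains
$$x+\frac{Sv}{1+a}=\frac{1}{1+a}(x+v)+\frac a{1+a}(x+z).$$
By convexity, the loss there is at most $t-c_1\tau(\rho)$. Lemma 1(c) now gives (5.3).

**Summing over scales.** Fix $M\ge2$ with $M\beta c_1\ge2$, and let $\rho_i=\rho_0M^{-i}$. Since steps are bounded,
$$\mathbb E|\Delta|\le C|g|+C\sum_{\rho_i>C_0|g|}\rho_i\pi(\rho_i).$$
There are two kinds of index.

- Suppose $\tau(\rho_{i+1})<\beta c_1\tau(\rho_i)$. The event in (5.3), together with (3.1), then forces $D\ge\rho_{i+1}$. These indices contribute at most $C\sum_i\rho_i\mathbb P(D\ge\rho_{i+1})\le C\,\mathbb ED$.
- Suppose $\tau(\rho_{i+1})\ge\beta c_1\tau(\rho_i)$. By convexity, the slopes $\gamma_i=\tau(\rho_i)/\rho_i$ are nondecreasing in $i$ and at most $|g|$. At the present indices $\gamma_{i+1}\ge2\gamma_i$. By (5.2), these indices contribute at most $C\sum_i(\gamma_{i+1}-\gamma_i)\le C|g|$.

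Finally, convexity gives $|g|D\ge t-t'$, so Lemma 2(b) yields $|g|\le C\,\mathbb ED$. This proves (5.1).

**Summing over time.** Let $n_0$ be the first time that $\ell(x_n)\le t_*$, and put $L_N=\sum_{n_0\le n<N}|x_{n+1}-x_n|$. The convex set $\{\ell\le\ell(x_{n+1})\}$ contains all later iterates. So the value of $D$ at step $n$ is at most the distance from $x_n$ to $\operatorname{conv}\{x_{n+1},\dots,x_N\}$. By (5.1) and Lemma 3,
$$\mathbb EL_N\le C\big(\epsilon\,\mathbb EL_N+C(d,\epsilon)\operatorname{diam}\{\ell\le t_*\}\big).$$
Since $\mathbb EL_N$ is finite, choosing $C\epsilon\le1/2$ bounds it uniformly in $N$. With Lemma 2(a), we obtain:

**Theorem 6.** *Let $\ell$ be convex, $C^2$, coercive and transverse, of rank at least $k+1$. For every $x_0$, every $T$ and every $\beta$-accurate black box, the walk has finite expected length. It therefore converges almost surely to a global minimizer.*

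### 5.2 Rank $k$ is not enough

Let $\psi$ be a smooth convex function that vanishes on $(-\infty,0]$ and equals $\exp(-\exp(s^{-2m-1}))$ for small $s>0$. For $(w,y)\in\mathbb R^k\times\mathbb R^m$ and a unit vector $e\in\mathbb R^k$, define
$$\ell(w,y)=|w-e|^2+\psi(y_1)+\psi(|y|^2-1).\tag{5.4}$$
This loss is smooth, convex, coercive and transverse, and has rank $k$.

**Theorem 7.** *Let $T=1$, $\beta<1$ and $\epsilon>0$. For the loss (5.4), there are a starting point and a $\beta$-accurate black box such that, with probability at least $1-\epsilon$, the iterates do not converge.*

The idea is that at rank $k$, chords of many different lengths each offer the same expected displacement. The black box uses them to move sideways.

**Proof.** Start at $w=e$ and $y=(a_0,0,\dots,0)$, with $a_0$ small. Constants below do not depend on $a_0$. We work where $|y|\le0.4$ and $s=y_1>0$ is small, and we verify at the end that the walk stays there.

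Write $b=|w-e|$ and $\mu=\psi(s)/\psi'(s)$. Then
$$\sqrt{\psi(s)}\ll\mu\le\exp(-s^{-2m-1}).$$
Convexity and log-concavity of $\psi$ give, for $r\ge0$,
$$\psi(s)(1-r/\mu)\le\psi(s-r)\le\psi(s)e^{-r/\mu}.\tag{5.5}$$

Put $c_0=(1-\beta)/5$ and $K=\log(1/c_0)$. Call the state *settled* if $b^2\le c_0t$, in which case $t\le2\psi(s)$. In a settled state, any $v\in\eta$ with
$$|v|\le1/2,\qquad|v_w|\le\sqrt{c_0t},\qquad v_{y_1}\le-K\mu\tag{5.6}$$
satisfies $\ell(x+v)\le5c_0t=(1-\beta)t$. Such a move is therefore permitted by (3.1).

*The black box.* It works in stages. Let $a$ be the value of $y_1$ at the start of the current stage. During the stage we will have $a/4\le s\le2a$. The box also keeps a sign $\pm$, which it reverses whenever $\pm y_2\ge1/4$.

Fix a unit vector $f\perp e$ in $\mathbb R^k$. By Lemma 1(b), the plane contains a unique vector $u$ with $u_{y_2}=\pm1$ and $u_w\in\mathbb Rf$. Its $m$ free coordinates have density bounded below near $0$. Put $\rho^*=\min(a^2,\sqrt{c_0t}/|u_w|)$. Suppose the state is settled and
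$$-2a^2\le u_{y_1}\le-a^2,\qquad|u_{y_i}|\le a^2\ \ (i\ge3),\qquad\rho^*\ge K\mu/a^2 .$$
Then the box makes the *lateral* move $\rho^*u$, which satisfies (5.6). Otherwise it makes the *ordinary* move, to the nearest point of the plane permitted by (3.1).

Let $L=\rho^*$ for a lateral move, and $L=0$ otherwise. In a settled state,
$$\mathbb P(L\ge\rho)\ge ca^{2m-2}\sqrt t/\rho\qquad\text{for }K\mu/a^2\le\rho\le a^2 .$$
Integrating, and using $\log(1/\mu)\ge(2a)^{-2m-1}$, we get
$$\mathbb EL\ge ca^{-3}\sqrt t.\tag{5.7}$$

*Ordinary moves are short.* Let $R$ be the distance from $x$ to the nearest permitted point, so that $R\le3$. If $R\ge\rho$, then by convexity the plane contains $v$ with $|v|=\rho$ and $\ell(x+v)\le t$. In particular $|v_w|\le2\sqrt t$. Lemma 1(a), with $r=k$, gives $\mathbb P(R\ge\rho)\le C\sqrt t/\rho$. In an unsettled state this already yields $\mathbb ER\le Cb\log(1/t)$.

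In a settled state we improve this bound in two ranges.

- For $\rho\le\mu$, (5.5) gives $|v_w|\le2b+\sqrt{t\rho/\mu}$. Hence $\mathbb P(R\ge\rho)\le C\big(b+\sqrt{t\rho/\mu}\big)/\rho$.
- For $\rho\ge\mu$, the vectors $\pm\sqrt{c_0}\,v/4$ are shorter than $R$, so neither satisfies (5.6). Hence $|v_{y_1}|\le C\mu$. With $\lambda=\sqrt t/\rho$, the possible directions of $v$ are covered by $C(\mu/\sqrt t)\lambda^{-(m-2)}$ balls of radius $\lambda$. Hence $\mathbb P(R\ge\rho)\le C\mu\sqrt t/\rho^2$.

Integrating over $\rho\ge\sqrt t$ gives $\mathbb ER\le C\sqrt t+Cb\log(1/t)$ in a settled state.

Now $b\log(1/t)\le\sqrt t+Cb^2t^{-2/3}$, and in an unsettled state the term $\sqrt t$ can be dropped. Since $|g|\ge2b$, Lemma 2(b) gives $b^2t^{-2/3}\le C\,\mathbb E(t^{1/3}-t'^{1/3})$. Combining these bounds with (5.7), in every state we have
$$\mathbb ER\le Ca^3\,\mathbb EL+C\,\mathbb E\big(t^{1/3}-t'^{1/3}\big).\tag{5.8}$$

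*Stages.* A stage *succeeds* once its lateral moves have lowered $y_1$ by a total of at least $a/2$. It *fails* if, before then, its ordinary moves exceed total length $a/10$. After a failure the box minimizes exactly.

While a stage lasts, $a/4\le s\le2a$, so the loss is bounded below. The stage therefore ends almost surely, by Lemma 2(a).

Suppose the stage starts with $t\le a^9$, as the first one does. Its lateral moves have $\sum L\le1/a$. By (5.8), its ordinary moves have expected total length at most $Ca^2$. So it fails with probability at most $Ca$.

On success, $\sum L\ge1/(4a)$, and the next stage has parameter $a'\in[a/3,0.6a]$. The last move was made from a settled state, so the next stage starts with $t\le2\psi(2a)\le a'^9$.

In one stage, each $y_i$ with $i\ge3$ changes by at most $2a$. The sign rule keeps $|y_2|\le1/4+Ca_0$. Hence $|y|\le0.4$ until a failure occurs, as required.

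All stages succeed with probability at least $1-Ca_0$. On this event the ordinary moves have finite total length, while $\sum L=\infty$. So the sign is reversed infinitely often, and $y_2$ crosses $[-1/4,1/4]$ infinitely often. ∎

## 6 Discussion

Whether the random-subspace walk commits to a minimizer depends on how many curved directions the loss has, compared with the dimension of the planes. Two more than $k$ always suffice for transverse analytic losses, and one more does not. Convexity lowers the threshold by exactly one for approximate black boxes. Neither threshold depends on the ambient dimension, and no hypothesis on the gap parameter of [GMRV26] is needed.

One case is not settled here. For convex losses and an exact black box, Theorem 6 shows that rank $k+1$ suffices, but the example in Theorem 7 uses inexactness in an essential way. We expect exact minimization to converge at rank $k$, but have not proved this. We have also made no attempt to control how the length bounds depend on $d$.
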